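# A PAC-Bayes-Bernstein Inequality for Martingales with Priors Learned Online and its Application to Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes-Bernstein inequality of Seldin et al. (2012a) measures a posterior against a prior that is independent of the data. We prove an inequality in which the prior may be relearned from the history in every round, while the whole martingale is still controlled. The term $\sqrt{2V\cdot KL}$ is replaced by an explicit functional of the lower convex hull of the successive divergences, plotted against cumulative variance. This functional can be smaller by an arbitrarily large factor, and it is optimal, including its constant, for every sequence of variances and divergences. Our bound attains it for all times and posteriors simultaneously, with relative error of order $\kappa^{-2/3}$, where $\kappa$ is the smallest complexity term. This order is also optimal. As an application, we obtain simultaneous confidence intervals for all arms of a bandit that do not depend on the number of arms.

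## 1. Introduction

A learner that interacts with its environment narrows down its hypotheses gradually. Much of the information that determines its final choice is available long before the last round, and it cannot be used to overfit observations that have not yet arrived. A concentration inequality for sequential learning should take this into account.

Seldin et al. (2012a) extended PAC-Bayesian analysis to families of interdependent martingales. In their inequality the prior, the range bound and the trade-off parameter $\lambda$ are all independent of the data. Seldin et al. (2012b) tuned $\lambda$ over a grid, and Balsubramani (2015) gave a time-uniform version with an iterated logarithm. Haddouche and Guedj (2023), Chugg et al. (2023) and Rodríguez-Gálvez et al. (2024) treated unbounded increments. For independent data, Kuzborskij et al. (2024) replaced the KL divergence by a smaller one. In these bounds the prior is fixed before the first increment that it controls.

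Data-informed priors are usually learned on one part of an i.i.d. sample and applied to another (Ambroladze et al., 2007; Mhammedi et al., 2019). Chugg et al. (2023, Section 6.5) allow changes of prior at the price of a union bound. Haddouche and Guedj (2022) allow a new prior and posterior in every round, but pay the *sum* of all the divergences. The closest work is Recursive PAC-Bayes (Wu et al., 2024), which combines bounds on nested suffixes of an i.i.d. sample, each with a prior learned on the preceding data. Its coefficients are fixed before the corresponding suffix is seen or are selected from a grid.

We adopt the idea of nested suffixes and determine how much online priors can achieve for martingales. The optimal combination of suffixes depends on the entire sample and on the posterior. It therefore requires tuning a whole monotone sequence $\lambda_1\ge\dots\ge\lambda_t$ in hindsight. Our main technical tool is a supermartingale that dominates all such sequences on a grid at a constant cost per grid level, with no charge for the times at which the level changes.

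Several ingredients have a history. The weights $1/\lambda_s-1/\lambda_{s-1}$ are familiar from follow-the-regularized-leader (McMahan, 2017). Mixing over $\lambda$ is classical (Robbins, 1970), and a penalty per switch comes from Herbster and Warmuth (1998). Our potential is in the spirit of Burkholder's method (Foster et al., 2018). Cube-root rates are typical of monotone classes, as in online isotonic regression (Kotłowski et al., 2016).

Section 2 states the inequality and its application, Section 3 gives matching lower bounds, and Section 4 concludes. The appendix contains the proofs.

## 2. Main Results

We first give a version with predictable parameters, which contains the inequality of Seldin et al. (2012a). We then optimize the parameters in hindsight and apply the result to bandits.

### 2.1 PAC-Bayes-Bernstein Inequality with Online Priors

Let $(\mathcal T_t)_{t\ge0}$ be a filtration and $\mathcal H$ a measurable space. For each $h\in\mathcal H$ let $X_1(h),X_2(h),\dots$ be martingale differences, and put
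$$v_t(h)=\mathbb E[X_t(h)^2\mid\mathcal T_{t-1}],\qquad M_t(h)=\sum_{s\le t}X_s(h),\qquad V_t(h)=\sum_{s\le t}v_s(h).$$
An argument $\rho$ in place of $h$ denotes the average over $h\sim\rho$. All quantities are jointly measurable in $h$ and the outcome. Conditional expectations are computed from regular conditional distributions, and the assumptions hold for all $h$ on a single event of probability one.

The following sequences need only be *predictable*, meaning that their $t$-th terms may depend on $\mathcal T_{t-1}$:

- range bounds $0<C_1\le C_2\le\dots$ with $|X_t(h)|\le C_t$ for all $h$;
- priors $\mu_1,\mu_2,\dots$ over $\mathcal H$;
- weights $w_t\ge0$ with $\sum_t w_t\le1$.

For example, one can take $w_t=1/(t(t+1))$, or put weight only on rounds where the prior or the range bound changes. Fix $\delta\in(0,1)$ and define
$$D_s(\rho)=KL(\rho\|\mu_s)+\ln\frac{2}{w_s\delta}.$$
We use the conventions $C_0=0$, $0\cdot\infty=0$, $0/0=0$, and $x/0=\infty$ for $x>0$.

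**Theorem 1.** *Let $\lambda_1\ge\lambda_2\ge\dots>0$ be predictable, let $1/\lambda_0=0$, and let $\psi(x)=(e^x-1-x)/x^2$. With probability at least $1-\delta$, for all $t$ and $\rho$ simultaneously:*
$$|M_t(\rho)|\le\sum_{s=1}^t\Big(\frac1{\lambda_s}-\frac1{\lambda_{s-1}}\Big)D_s(\rho)+\sum_{s=1}^t\psi(\lambda_sC_s)\lambda_sv_s(\rho).$$

To recover Theorem 1 of Seldin et al. (2012a), apply this separately for each horizon $t$, with a constant $\lambda\le1/C_t$, with $w_1=1$, and with $\delta/(t(t+1))$ in place of $\delta$. Then use $\psi(\lambda C_s)\le\psi(1)=e-2$.

The best sequence of parameters is not predictable. To describe what it achieves, for $v\in[0,\infty)^t$ and $L\in(0,\infty]^t$ define
$$\Phi(v,L)=\inf_{0=\beta_0\le\beta_1\le\dots\le\beta_t}\left\{\sum_{s=1}^t(\beta_s-\beta_{s-1})L_s+\sum_{s=1}^t\frac{v_s}{2\beta_s}\right\}.\tag{1}$$
This function is nondecreasing in $L$, and $\Phi(v,xL)=\sqrt x\,\Phi(v,L)$. It has a closed form.

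**Lemma 2.** *Let $V_s=v_1+\dots+v_s$, and assume $V_t>0$ and $L_1<\infty$. Consider the points $(V_{s-1},L_s)$ with $L_s<\infty$, together with $(V_t,0)$. Let $(x_0,y_0),\dots,(x_n,y_n)$ be the vertices of their lower convex hull, from left to right. Then*
$$\Phi(v,L)=\sum_{k=1}^n\sqrt{2(x_k-x_{k-1})(y_{k-1}-y_k)}.\tag{2}$$
*Moreover, (1) has a minimizer for which both sums equal $\Phi(v,L)/2$ and $\beta_t^2\le V_t/(2\min_sL_s)$.*

The next theorem is our main result.

**Theorem 3 (PAC-Bayes-Bernstein Inequality with Online Priors).** *With probability at least $1-\delta$ the following holds simultaneously for all $t$, all $\rho$, and all $L_1,\dots,L_t$ satisfying*
$$L_s\ge KL(\rho\|\mu_s)+\ln\frac2{w_s\delta}+2\ln\ln\frac{4\big(\sqrt{V_t(\rho)}+C_t\big)}{C_1}.\tag{3}$$
*With $\kappa=\min_{s\le t}L_s$ and $v(\rho)=(v_1(\rho),\dots,v_t(\rho))$:*
$$|M_t(\rho)|\le\big(1+14\kappa^{-2/3}\big)\left(\Phi(v(\rho),L)+\frac12\sum_{s=1}^t(C_s-C_{s-1})L_s\right).\tag{4}$$

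**Remarks.**

*A single prior.* A constant $\beta$ gives $\Phi\le\sqrt{2V_tL_1}$, which is the optimal leading term for one prior. Formula (2) improves on it by multiplying the variance of each period only by the *decrease* of the complexity during that period.

*An average in place of a sum.* Take $\beta_s$ proportional to $\sqrt{V_s}$ and use $v_s/(2\sqrt{V_s})\le\sqrt{V_s}-\sqrt{V_{s-1}}$. This gives
$$\Phi\le2\sqrt{V_t\bar L},\qquad\text{where}\quad\bar L=\sum_{s=1}^t\frac{\sqrt{V_s}-\sqrt{V_{s-1}}}{\sqrt{V_t}}\,L_s.$$
Thus a weighted average of the divergences suffices, where the bound of Haddouche and Guedj (2022), applied to one posterior, has their sum. For instance, if $L_s\le A+d\ln(V_t/V_s)$, then $\bar L\le A+2d$, so the logarithmic factor disappears.

*Comparison with splitting the data.* Consider $n$ stages of unit variance, with complexity $A/k$ in stage $k$. Taking $\beta=k/\sqrt{2A}$ in stage $k$ gives $\Phi\le\sqrt{2A}(1+\ln n)$. The first prior alone gives $\sqrt{2An}$.

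Alternatively, group the stages into $r$ blocks starting at $1=k_1<\dots<k_r$, and apply an ideal single-prior bound to each block. With $k_{r+1}=n+1$, the result is $\sum_i\sqrt{2A(k_{i+1}/k_i-1)}$. For fixed $r$ this grows polynomially in $n$. Since $\sqrt{q-1}\ge1.24\ln q$ for $q\ge1$, even the best split in hindsight gives at least $1.24\sqrt{2A}\ln(n+1)$.

*Unbounded increments.* For square-integrable increments, Theorem 3 holds with $v_s(h)$ replaced by $(X_s(h)^2+2v_s(h))/3$ and $C_s$ equal to any positive constant, for all $\rho$ for which the resulting $V_t(\rho)$ is finite. Indeed, the proof needs only the moment bound (5) below. In this case it follows from $e^{x-x^2/6}\le1+x+x^2/3$ (Delyon, 2009).

### 2.2 Application to the Multiarmed Bandit Problem

Consider a finite or countably infinite set of arms and an arbitrary playing strategy. Given the past, a pull of arm $a$ yields a reward in $[0,1]$ with mean $R(a)$ and variance $\sigma^2(a)$. Let $N_t(a)$ be the number of pulls of $a$ in the first $t$ rounds, and let $\hat R_t(a)$ be their average reward.

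With $K$ arms, a uniform prior charges $\ln K$ to each arm. Online priors can follow the strategy and favor the arms that it keeps playing.

**Theorem 4.** *With probability at least $1-\delta$, for all $t$ and all arms $a$ with $N=N_t(a)\ge1$ simultaneously:*
$$|\hat R_t(a)-R(a)|\le\big(1+14\Lambda^{-2/3}\big)\left(\sqrt{\frac{2\sigma^2(a)(\Lambda+\ln\Lambda+5)}{N}}+\frac{\Lambda+\ln N}{2N}\right),$$
*where $\Lambda=\ln\frac{4t}{N\delta}+6\ln(2+\log_2t)$.*

An arm that receives a constant fraction of the pulls has $\Lambda=O(\ln\ln t+\ln\frac1\delta)$. This is the order for a single arm, however many arms it was selected from. The term $\ln(t/N)$ has the correct constant. If $N$ Bernoulli$(1/2)$ arms are pulled $N$ times each, the standard moderate deviation estimate shows that the largest error is $(1+o(1))\sqrt{2\sigma^2\ln(t/N)/N}$ in probability.

## 3. Tightness of the Bound

We first show that $\Phi$ is the right functional for every profile of variances and divergences.

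**Theorem 5.** *Let $v,L\in(0,\infty)^n$, and let $N\ge2L_1$ be an integer. Divide $t=nN$ rounds into $n$ stages of length $N$. There are a finite family of martingales with increments $\pm\sqrt{v_k/N}$ in stage $k$, predictable priors, and a data-dependent $\rho$ such that, with probability one, $KL(\rho\|\mu_s)=L_k$ throughout stage $k$ and*
$$M_t(\rho)\ge(1+L_1/N)^{-1/2}\,\Phi(v,L).$$

Replace $L$ by $xL$ for a large integer $x$, take $N=x^2$, and put weight $1/n$ on the first round of each stage. The range term in (4) is then $O(1)$, and (3) adds $O(\ln\ln x)$ to the divergences at these rounds. Hence the ratio of the two sides of (4) tends to one.

In this construction every data-independent prior $\mu$ has $\mathbb E\,KL(\rho\|\mu)\ge L_1$. The gains described in Section 2.1 are therefore not caused by a poor choice of the first prior.

The second-order term of Theorem 3 is also necessary.

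**Theorem 6.** *For every integer $m>170$ there are a finite family of martingales with increments $\pm1$, a horizon $t\le513m^9$, predictable priors, and a data-dependent $\rho$ with the following properties. The divergences $L_s=KL(\rho\|\mu_s)$, $s\le t$, all lie in $[8m^3,65m^3]$, and with probability at least $1-170/m$:*
$$M_t(\rho)\ge\Big(1+\frac1{2600m^2}\Big)\Phi(v(\rho),L).$$

Here $\kappa$ is of order $m^3$ and $\Phi$ is of order $m^6$. For fixed $\delta$ and $w_s=1/t$, the range term and the logarithms in (3) change the bound by a relative amount $O(m^{-3}\ln m)$. Consequently, **Theorem 3 becomes false if $14\kappa^{-2/3}$ is replaced by any $o(\kappa^{-2/3})$**. This remains so if the range term is multiplied by a constant and $O(\ln t)$ is added to every $L_s$.

In other words, adapting to online priors costs order $\kappa^{1/3}$ nats in the worst case. For a single prior, mixing over $\lambda$ has a cost that is only logarithmic in $\kappa$.

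## 4. Discussion

We have removed the requirement of data-independent priors from the PAC-Bayes-Bernstein inequality. The resulting bound has the optimal leading term for every profile, and its relative error has the optimal order.

We have not optimized the constants $14$ and $1/2$ in (4). When the prior is never updated, the usual mixture bounds have the same leading term and a smaller correction. Our lower bounds use dependence between rounds. It remains open whether the cube-root cost persists for i.i.d. data, where one could also exploit excess losses as Wu et al. (2024) do.

## Appendix A. Proofs

We use three standard facts.

- *Bernstein's moment bound* (Freedman, 1975). If $\mathbb EX=0$, $|X|\le C$ and $\lambda>0$, then $\mathbb Ee^{\lambda X}\le\exp(\psi(\lambda C)\lambda^2\mathbb EX^2)$. Also, $\psi(x)\le1/(2(1-x/3))$ for $0<x<3$.
- *Change of measure* (Donsker and Varadhan, 1975). For $\rho$-integrable $\phi$, $\mathbb E_\rho\phi\le KL(\rho\|\mu)+\ln\mathbb E_\mu e^\phi$.
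- *Ville's inequality* (Ville, 1939). A nonnegative supermartingale starting at $1$ ever exceeds $x$ with probability at most $1/x$.

### A.1 Proof of Theorem 1

**Lemma 7.** *For each $s\ge1$ and each $h$, let $(S_{s,t}(h))_{t\ge s-1}$ be a nonnegative supermartingale with $S_{s,s-1}(h)=1$. With probability at least $1-\delta/2$, we have $\mathbb E_\rho\phi\le D_s(\rho)$ for all $s\le t$, all $\rho$, and all $\rho$-integrable $\phi$ with $e^\phi\le S_{s,t}$.*

*Proof.* Let
$$Z_t=1-\sum_{s\le t}w_s+\sum_{s\le t}w_s\mathbb E_{\mu_s}S_{s,t}.$$
Then $Z_t\ge0$, $Z_0=1$, and $Z_t-Z_{t-1}=\sum_{s\le t}w_s\mathbb E_{\mu_s}[S_{s,t}-S_{s,t-1}]$. For $s\le t$ both $w_s$ and $\mu_s$ are $\mathcal T_{t-1}$-measurable, so $Z$ is a supermartingale by Tonelli's theorem. By Ville's inequality, with probability at least $1-\delta/2$ we have $w_s\mathbb E_{\mu_s}S_{s,t}\le Z_t\le2/\delta$ for all $s\le t$. Change of measure finishes the proof. ∎

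We combine suffixes through the following identity, valid for any $\theta_0=0$, $\theta_1,\dots,\theta_t>0$ and any numbers $Y_\tau$:
$$\sum_{s=1}^t(\theta_s-\theta_{s-1})\sum_{\tau=s}^t\frac{Y_\tau}{\theta_\tau}=\sum_{\tau=1}^tY_\tau.\tag{$*$}$$

*Proof of Theorem 1.* Put $Y_\tau(h)=X_\tau(h)-\psi(\lambda_\tau C_\tau)\lambda_\tau v_\tau(h)$. Apply Lemma 7 to $S_{s,t}(h)=\exp\sum_{\tau=s}^t\lambda_\tau Y_\tau(h)$. It gives $\sum_{\tau=s}^t\lambda_\tau Y_\tau(\rho)\le D_s(\rho)$ for all $s\le t$. Now use $(*)$ with the nondecreasing sequence $\theta_s=1/\lambda_s$. Repeat for $-X$ and take a union bound. ∎

### A.2 Proof of Lemma 2

Let $\Gamma$ be the piecewise linear function through the vertices. It is convex and its last slope is negative, so it is decreasing. Put $d_s=\Gamma(V_{s-1})-\Gamma(V_s)$. We have $L_s\ge\Gamma(V_{s-1})$ and $\Gamma(V_t)=0$. Summation by parts therefore bounds the objective in (1) from below by
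$$\sum_s\Big(\beta_sd_s+\frac{v_s}{2\beta_s}\Big)\ge\sum_s\sqrt{2v_sd_s}.$$
Since $\Gamma$ is linear on each $[V_{s-1},V_s]$, the last sum equals $\int_0^{V_t}\sqrt{-2\Gamma'}$, which is the right side of (2).

For the converse, write $(x_k,y_k)=(V_{s_k-1},L_{s_k})$ for $k<n$, and put $s_n=t+1$. For $s<s_0$ we have $v_s=0$, and we set $\beta_s=0$. For $s_{k-1}\le s<s_k$ set
$$\beta_s=\sqrt{\frac{x_k-x_{k-1}}{2(y_{k-1}-y_k)}}.$$
This sequence is nondecreasing by convexity. It jumps only at the indices $s_k$, where $L_{s_k}=\Gamma(V_{s_k-1})$. Hence each sum in (1) equals half the right side of (2). Finally, $\beta_t^2\le V_t/(2y_{n-1})$ and $y_{n-1}\ge\min_sL_s$. ∎

### A.3 Proof of Theorem 3

The first lemma dominates the best monotone path through a sequence of bets.

**Lemma 8.** *Let $g_{\tau,k}>0$, for $\tau\ge s$ and $k\ge0$, be adapted, with $\sup_k|\ln g_{\tau,k}|<\infty$. Assume that*
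$$\mathbb E[g_{\tau,k}\mid\mathcal T_{\tau-1}]\le1\qquad\text{and}\qquad\mathbb E[g_{\tau,k}^2/g_{\tau,k+1}\mid\mathcal T_{\tau-1}]\le1.$$
*Then there is a nonnegative supermartingale $(S_t)_{t\ge s-1}$ with $S_{s-1}=1$ such that, for all $t\ge s$ and all integers $0\le k_s\le\dots\le k_t$:*
$$S_t\ge3^{-k_t-1}\prod_{\tau=s}^tg_{\tau,k_\tau}.$$

*Proof.* Set $W_{s-1,k}=3^{-k}$. For $t\ge s$ define
$$U_{t,k}=W_{t-1,k}\,g_{t,k},\qquad W_{t,0}=U_{t,0},\qquad W_{t,k}=\max\{U_{t,k},\,W_{t,k-1}/3\}\quad(k\ge1).$$
For $k\ge k_t$ we have $W_{t,k}\ge3^{k_t-k}W_{t-1,k_t}g_{t,k_t}$. By induction, $W_{t,k}\ge3^{-k}\prod_\tau g_{\tau,k_\tau}$ for every monotone path with $k_t\le k$. Also by induction, $\sum_kW_{t,k}\le\frac32\sum_kU_{t,k}<\infty$.

Consider the potential
$$P(x)=\sum_{k\ge0}\Big(x_k+\frac{x_k^2}{3x_{k+1}}\Big).$$
We have $P(W_{s-1})=3$, and the two assumptions give $\mathbb E[P(U_t)\mid\mathcal T_{t-1}]\le P(W_{t-1})$. It suffices to show that $P(W_t)\le P(U_t)$, because then $S_t=P(W_t)/3$ has all the required properties.

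Drop the index $t$. Put $r_k=W_k/W_{k+1}\le3$, $r_{-1}=0$, and $b_k=1+\frac23r_k-\frac13r_{k-1}^2$. For $y>0$ we have $x^2/y\ge2rx-r^2y$, with equality when $x=ry$. Applying this with $r=r_k$ to the $k$-th term of $P$ gives
$$P(U)\ge\sum_kb_kU_k,\qquad P(W)=\sum_kb_kW_k,$$
where all series converge absolutely. If $W_k\ne U_k$, then $W_k>U_k$ and $r_{k-1}=3$, so $b_k\le1+2-3=0$. Thus $b_kW_k\le b_kU_k$ for every $k$. ∎

We now construct the bets. Put $c_\tau=C_\tau/3$ and $\chi_\tau(\lambda)=\lambda^2/(2(1-c_\tau\lambda))$. Bernstein's moment bound gives
$$\mathbb E\big[e^{\lambda X_\tau(h)-\chi_\tau(\lambda)v_\tau(h)}\mid\mathcal T_{\tau-1}\big]\le1\qquad\text{for }0\le\lambda<1/c_\tau.\tag{5}$$
For integers $m\ge2$ and $j\ge0$ define
$$\varepsilon=\frac1m,\qquad\gamma=\frac{1+\varepsilon^2}{1-\varepsilon^2},\qquad\alpha_j=\frac{C_1}6(1+\varepsilon)^j,\qquad\lambda_{\tau,j}=\frac1{\alpha_j+c_\tau}.$$
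Note that $\chi_\tau(\lambda_{\tau,j})=\lambda_{\tau,j}/(2\alpha_j)$.

**Lemma 9.** *The factors $g_{\tau,j}(h)=\exp\big(\lambda_{\tau,j}X_\tau(h)-\gamma\chi_\tau(\lambda_{\tau,j})v_\tau(h)\big)$ satisfy the assumptions of Lemma 8.*

*Proof.* The logarithms are bounded in $j$ because $\alpha_j\ge\alpha_0>0$. The first moment condition follows from (5) and $\gamma\ge1$.

For the second, drop the index $\tau$ and write $\lambda=\lambda_j$, $\lambda'=\lambda_{j+1}$ and $\lambda''=2\lambda-\lambda'$. Let $p=\varepsilon\alpha_j\lambda'$ and $q=\varepsilon c\lambda'$, so that $p+q\le\varepsilon$. Direct substitution gives
$$\lambda'=(1-p)\lambda,\qquad1-c\lambda'=(1+q)(1-c\lambda),$$
$$\lambda''=(1+p)\lambda,\qquad1-c\lambda''=(1-q)(1-c\lambda)>0.$$
Therefore
$$\frac{\chi(\lambda')+\chi(\lambda'')}{\chi(\lambda)}=\frac{(1-p)^2}{1+q}+\frac{(1+p)^2}{1-q}=2+\frac{2(p+q)^2}{1-q^2}\le1+\gamma.$$
Since $\chi(\lambda')\le\chi(\lambda)$, this implies $\chi(\lambda'')\le\gamma(2\chi(\lambda)-\chi(\lambda'))$. Hence $g_j^2/g_{j+1}\le e^{\lambda''X-\chi(\lambda'')v}$, and (5) applies. ∎

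*Proof of Theorem 3.* We bound $M_t(\rho)$ on an event of probability at least $1-\delta/2$. The same argument applies to $-M_t(\rho)$. We may assume $L_1<\infty$, since otherwise (4) is trivial.

*Step 1: sequences on the grid.* For each $s$, $h$, $m\ge2$ and $i\ge0$, apply Lemma 8 to the factors $(g_{\tau,i+k}(h))_{k\ge0}$. Let $S_{s,t}(h)$ be the mixture of the resulting supermartingales over $m$ and $i$, with weights $1/(m(m-1)(i+1)(i+2))$, which sum to one. We work on the event of Lemma 7 for this family. The rest of the proof is pathwise.

Fix $t$, $\rho$, $m$ and integers $0\le j_1\le\dots\le j_t$. Put $B_s=\alpha_{j_s}$, $\theta_s=B_s+c_s$ and $\theta_0=0$. Keeping only the mixture component with this $m$ and $i=j_s$, we get for every $s\le t$
$$\sum_{\tau=s}^t\frac1{\theta_\tau}\Big(X_\tau(\rho)-\frac{\gamma v_\tau(\rho)}{2B_\tau}\Big)\le D_s(\rho)+(j_t-j_s)\ln3+\ln\big(3m^2(j_t+2)^2\big).$$
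Multiply by $\theta_s-\theta_{s-1}\ge0$ and sum over $s$. By $(*)$ and summation by parts,
$$\begin{aligned}M_t(\rho)\le{}&\sum_s(\theta_s-\theta_{s-1})D_s(\rho)+\gamma\sum_s\frac{v_s(\rho)}{2B_s}\\&+\ln3\sum_{s<t}\theta_s(j_{s+1}-j_s)+\theta_t\ln\big(3m^2(j_t+2)^2\big).\end{aligned}\tag{6}$$

*Step 2: unbiased rounding.* Take any $0=\beta_0\le\beta_1\le\dots\le\beta_t$, and put $z_s=\beta_s+C_s/6\ge\alpha_0$. Let $\zeta$ be an auxiliary uniform variable on $[0,1)$, the same for all $s$. If $z_s\in[\alpha_j,\alpha_{j+1})$, set $j_s=j+1$ when $\zeta<(z_s-\alpha_j)/(\alpha_{j+1}-\alpha_j)$, and $j_s=j$ otherwise.

The sequence $(j_s)$ is nondecreasing for each $\zeta$, so (6) holds for each $\zeta$. We have $\mathbb E_\zeta B_s=z_s$, and hence $\mathbb E_\zeta\theta_s=\beta_s+C_s/2$. Moreover,
$$\mathbb E_\zeta\frac1{B_s}=\frac{\alpha_j+\alpha_{j+1}-z_s}{\alpha_j\alpha_{j+1}}\le\frac{(\alpha_j+\alpha_{j+1})^2}{4\alpha_j\alpha_{j+1}z_s}\le\frac{1+\varepsilon^2/4}{z_s}.$$

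Next, $c_s\le2z_s\le3B_s$, so $\theta_s\le4B_s$. Bernoulli's inequality gives $B_s(j_{s+1}-j_s)\le m(B_{s+1}-B_s)$. The third term of (6) is thus at most $(4\ln3)mB_t\le4.4m\theta_t$.

For the fourth term, use $1/\ln(1+\varepsilon)\le m+1$ and $3\le m+1\le3m/2$ to obtain
$$j_t+2\le3+(m+1)\ln\frac{z_t}{\alpha_0}\le\frac{3m}2\ln\frac{ez_t}{\alpha_0}.$$
Since $\ln(27m^4/4)\le2.6m$ for $m\ge2$, the fourth term is at most $\theta_t(2.6m+\ell)$, where
$$\ell=2\ln\ln\frac{e(6\beta_t+C_t)}{C_1}.$$
Finally, $\gamma(1+\varepsilon^2/4)\le1+4/m^2$. Averaging (6) over $\zeta$ gives
$$M_t(\rho)\le\sum_s\Big(\beta_s-\beta_{s-1}+\frac{C_s-C_{s-1}}2\Big)\big(D_s(\rho)+\ell+7m\big)+\Big(1+\frac4{m^2}\Big)\sum_s\frac{v_s(\rho)}{2\beta_s}.\tag{7}$$

*Step 3: optimization.* Let $\beta$ be the minimizer from Lemma 2 for the sequence $L_s+7m\ge14$, or let $\beta=0$ if $V_t(\rho)=0$. Then $\beta_t\le\sqrt{V_t(\rho)/28}$. Since $6e/\sqrt{28}<4$, condition (3) gives $D_s(\rho)+\ell\le L_s$. The two sums in (1) are equal at this $\beta$, so (7) yields
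$$M_t(\rho)\le\Big(1+\frac2{m^2}\Big)\Phi(v(\rho),L+7m)+\frac12\sum_s(C_s-C_{s-1})(L_s+7m).$$

We have $\kappa\ge\ln2+2\ln\ln4>1$. Choose $m=\lceil\kappa^{1/3}\rceil\in[2,2\kappa^{1/3}]$. Then $L_s+7m\le(1+14\kappa^{-2/3})L_s$, which handles the range term. By monotonicity and homogeneity of $\Phi$, and since $2/m^2\le\min\{\frac12,2\kappa^{-2/3}\}$, the factor in front of $\Phi(v(\rho),L)$ is at most
$$\Big(1+\frac2{m^2}\Big)\big(1+7\kappa^{-2/3}\big)\le1+12.5\kappa^{-2/3}.$$
This proves (4). ∎

### A.4 Proof of Theorem 4

Let $A_\tau$ and $R_\tau$ be the action and reward in round $\tau$, and include $A_\tau$ in $\mathcal T_{\tau-1}$. Take $\mathcal H=\{1,2,\dots\}$ and $C_\tau=1$. Set $X_\tau(h)=R_\tau-R(A_\tau)$ if $A_\tau$ is the $h$-th distinct arm played, and $X_\tau(h)=0$ otherwise. Define a distribution on $\mathcal H$ by
$$p(j)=\frac1{1+\ln j}-\frac1{1+\ln(j+1)}.$$

Set $\mu_1=p$ and $w_1=1/2$. Suppose that in round $\tau$ an arm is pulled for the $2^k$-th time, with $k\ge1$, and that it is the $j$-th arm to reach this count. Then let $\mu_\tau$ be the point mass at its index, and let $w_\tau=p(j)/((k+1)(k+2))$. All other rounds get weight zero. These choices are predictable, and the weights sum to at most one.

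Fix $t$ and $a$, let $\rho$ be the point mass at the index of $a$, and put $G=2+\log_2t$. Let $s_0=1$, and for $2\le2^k\le N$ let $s_k$ be the round of the $2^k$-th pull of $a$. At most $t/2^k$ arms have reached $2^k$ pulls. Also, $p(j)\ge1/(2jG^2)$ for $j\le t$, and $(k+1)(k+2)\le G^2$. Hence, including the case $k=0$,
$$D_{s_k}(\rho)\le\ln\frac{4tG^4}{2^k\delta}.$$
Since $V_t(\rho)\le t/4$, the last term of (3) is at most $2\ln G$. We may therefore take $L_{s_k}=\Lambda+\ln(N/2^k)$, and $L_s=\infty$ in other rounds. Then $\kappa\ge\Lambda\ge5.5$, and the range term in (4) equals $(\Lambda+\ln N)/2$.

Let $2^r$ be the largest power of two not exceeding $\max\{1,N/\Lambda\}$, so that $N/2^r\le2\Lambda$. For $\eta>0$, set $\beta_s=\eta2^{(k-r)/2}$ when $s_k\le s<s_{k+1}$ and $k<r$, and set $\beta_s=\eta$ when $s\ge s_r$. The first sum in (1) equals
$$\eta\Big(\Lambda+\ln\frac N{2^r}+\ln2\sum_{k<r}2^{(k-r)/2}\Big)\le\eta(\Lambda+\ln\Lambda+2.4).$$
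The second equals
$$\frac{\sigma^2(a)}{2\eta}\Big(N+\sum_{k<r}2^k\big(2^{(r-k)/2}-1\big)\Big)\le\frac{\sigma^2(a)N}{2\eta}\Big(1+\frac{\sqrt2}\Lambda\Big).$$
Here the inner sum is empty if $r=0$, and is at most $\sqrt2\cdot2^r\le\sqrt2N/\Lambda$ otherwise.

For $\Lambda\ge5.5$ we have $(1+\sqrt2/\Lambda)(\Lambda+\ln\Lambda+2.4)\le\Lambda+\ln\Lambda+5$. Optimizing $\eta$ gives $\Phi\le\sqrt{2\sigma^2(a)N(\Lambda+\ln\Lambda+5)}$. Substitute into (4) and divide by $N$. ∎

### A.5 Proof of Theorem 5

In both lower bounds the filtration is generated by independent uniform signs $\xi_1,\xi_2,\dots$. The divergence of a sign with mean $u\in[0,1]$ from a uniform sign is
$$f(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.$$
Since $f(1)=\ln2$, we have $u^2/2\le f(u)\le u^2/2+u^4/4$.

Take $\Gamma$ and $d_1,\dots,d_n$ from the proof of Lemma 2. Then $d_k\le L_1\le N/2$ and $\Phi(v,L)=\sum_k\sqrt{2v_kd_k}$. Choose $u_k$ with $Nf(u_k)=d_k$.

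Let $\mathcal H=\{\pm1\}^t\cup\{\star\}$, where $\star$ is an extra hypothesis with all coordinates equal to $1$. In stage $k$ set $X_\tau(h)=\sqrt{v_k/N}\,h_\tau\xi_\tau$. Let $\rho$ be the product distribution on the cube with $\mathbb E_\rho h_\tau=u_k\xi_\tau$ in stage $k$.

Let $\nu_k$ be the product distribution that agrees with $\rho$ on the coordinates of stages before $k$ and is uniform on the rest. It is known at the start of stage $k$, and
$$KL(\rho\|\nu_k)=\sum_{i\ge k}d_i=\Gamma(V_{k-1})\le L_k.$$
The prior in stage $k$ gives weight $e^{\Gamma(V_{k-1})-L_k}$ to $\nu_k$ and the remaining weight to $\star$. The divergence of $\rho$ from this prior is exactly $L_k$.

The bounds on $f$ give $u_k^2/2\le L_1/N$ and $Nu_k^2\ge2d_k/(1+u_k^2/2)$. Thus
$$M_t(\rho)=\sum_k\sqrt{v_kN}\,u_k\ge(1+L_1/N)^{-1/2}\sum_k\sqrt{2v_kd_k}.$$

Finally, the average of $\rho$ over the data is $\nu_1$. For every fixed $\mu$ we therefore have $\mathbb E\,KL(\rho\|\mu)=\Gamma(0)+KL(\nu_1\|\mu)\ge L_1$, as claimed after the theorem. ∎

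### A.6 Proof of Theorem 6

Put $Q=m^3$, $u=1/(4Q)$ and $n=256m^2Q^2$, so that $nu^2=16m^2$. Each stage $k\le m$ has $n_k=n$ *ordinary* rounds followed by $Q^2$ *shared* rounds. A final stage has $n_{m+1}=mn$ ordinary rounds. Thus $t=2mn+mQ^2\le513m^9$.

*The martingales.* A hypothesis $h$ assigns a sign to each ordinary round, and in such a round $X_\tau(h)=h_\tau\xi_\tau$. Let $Y_k(h)$ be the sum of these increments in stage $k$, and put $\bar u_k=u\big(2-\frac{2k-1}{2m}\big)$. In the shared rounds of stage $k$ set
$$X_\tau(h)=\xi_\tau\operatorname{sgn}\big(Y_k(h)-n\bar u_k\big),$$
where $\operatorname{sgn}(0)=1$. Every increment is $\xi_\tau$ times a predictable sign, so it is a martingale difference with conditional variance one.

*The posterior and the priors.* Let $G_k$ be the sum of the $\xi_\tau$ over the shared rounds of stage $k$. Set
$$u_k=\bar u_k+\frac u{2m}\operatorname{sgn}(G_k)\quad(k\le m),\qquad u_{m+1}=u.$$
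Then $2u\ge u_1\ge\dots\ge u_{m+1}=u$. Define $\rho$ and $\nu_k$ from these $u_k$ as in the preceding proof, and use $\nu_k$ as the prior in stage $k$. It depends only on earlier stages. The divergence $KL(\rho\|\nu_k)=\sum_{i\ge k}n_if(u_i)$ lies between $mnu^2/2=8m^3$ and $2mnf(2u)\le65m^3$.

*Lower bound on the martingale.* Put $J=\sum_{k\le m+1}n_ku_k\le4mnu=256m^3Q$. The ordinary rounds contribute exactly $J$ to $M_t(\rho)$.

Under $\rho$, for $k\le m$, the variable $Y_k$ is a sum of $n$ independent signs with mean $u_k$. By Hoeffding's inequality, $\operatorname{sgn}(Y_k-n\bar u_k)$ differs from $\operatorname{sgn}(G_k)$ with $\rho$-probability at most $\exp(-nu^2/(8m^2))=e^{-2}$. The shared rounds of stage $k$ therefore contribute at least $(1-2e^{-2})|G_k|\ge0.72|G_k|$.

The $G_k$ are independent, with $\mathbb EG_k^2=Q^2$ and $\mathbb EG_k^4\le3Q^4$. Hölder's inequality gives $\mathbb E|G_k|\ge Q/\sqrt3$. By Chebyshev's inequality, $\sum_k|G_k|\ge mQ/2$ except with probability at most $(1/\sqrt3-1/2)^{-2}/m\le170/m$. Outside this exceptional event,
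$$M_t(\rho)\ge J+0.36mQ.$$

*Upper bound on $\Phi$.* In (1) take $\beta_s=1/u_k$ throughout stage $k$. This sequence is nondecreasing, and summation by parts gives
$$\Phi\le\sum_{k\le m+1}n_k\Big(\frac{f(u_k)}{u_k}+\frac{u_k}2\Big)+\sum_{k\le m}\frac{Q^2u_k}2\le J+4mnu^3+\frac{mQ}4.$$
Since $4mnu^3=16\le0.01mQ$, we get $\Phi\le J+0.26mQ\le257m^3Q$. Hence, with probability at least $1-170/m$,
$$M_t(\rho)-\Phi\ge0.1mQ\ge\frac{\Phi}{2600m^2}.\qquad∎$$
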